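# When Does a Fitted Model Represent the Sample? A Width Threshold and a Decoder for Echo-State Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

The ridge readout of an echo-state network, fitted to forecast a time series, is usually read as a summary of the law of that series. We show when it is also a copy of the series itself. We consider tanh reservoirs with a bias, a known start symbol and no washout. At any fixed ridge and input scale, for almost every reservoir of width $n$ and almost every real sequence of length $L$, the exact readout determines the sequence if $n>L$ and does not if $n<L$. For Gaussian reservoirs and a fixed finite alphabet, we give a polynomial-time decoder that recovers, at polynomial width, every sequence with no repeated word of logarithmic length. It succeeds even when the ridge leaves at most one effective degree of freedom and each weight is randomly rounded to one bit. For contractive Gaussian reservoirs, such a ridge, and finitely dependent token sources with conditional min-entropy at least $H$, width $L^{1+O(1/H)}$ suffices given one reference sequence from the source. For martingale differences among these sources, whose population readout is zero, no reference is needed and one bit per weight is again enough. At that precision, linear width is necessary.

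## 1 Introduction

Model-space learning replaces each time series by the parameters of a predictor fitted to it (Chen et al., 2014; Bianchi et al., 2021). Anonymous (2027) asks what such parameters retain, and answers for the ridge readout of an echo-state network (Jaeger, 2001) of fixed width. As the sequence grows, the readout tends to a functional of the generating law. Differences between laws enter it order by order in the input scale, and all martingale differences share the limit zero. In that account the individual sequence survives only as sampling noise.

We ask what this noise contains. One case is simple: a model that interpolates its training sequence replays it when run on its own forecasts. A regularized model does not interpolate. Its weights mix all time steps, and the inputs, the targets and the states behind that mixture are all unknown to someone who holds only the reservoir and the readout.

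Nevertheless, the mixture can be undone. In the model of §2 the readout generically determines the whole sequence once the reservoir has one more unit than the sequence has steps, however large the ridge. For wider Gaussian reservoirs and finite alphabets, a short explicit recursion performs the inversion and tolerates coarse rounding. Convergence to a population readout therefore does not mean that the sample has been forgotten.

**Contributions.**

- *A sharp threshold* (§3). For almost every reservoir and real sequence, the exact readout identifies the sequence when $n>L$ and does not when $n<L$ (Theorem 1). Above the threshold, classes with densities have the same Bayes error in model space as in raw space.
- *An efficient decoder* (§4). For Gaussian reservoirs of any gain and a fixed finite alphabet, sequences without long repeats are recovered at polynomial width and every ridge (Theorem 4). Under contraction and a strong ridge, and given a reference sequence, the width exponent for finitely dependent token sources tends to one as their entropy grows (Theorem 5).
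- *Obstructions and a remedy* (§5). One-bit readouts need linear width, and under contraction and a strong ridge enough Gaussian noise hides each symbol. For the token sources above, the decoder approaches the noise limit in exponent as the entropy grows. For martingale differences it also approaches the width limit.

## 2 The representation and its residuals

A sequence $x=(x_1,\dots,x_L)$ with values in $\mathbb R^d$ is preceded by a fixed, known start symbol $x_0$. It drives a reservoir of width $n$ at input scale $\lambda>0$:

$$h_t=\tanh(Wh_{t-1}+\lambda W_{\rm in}x_t+b),\qquad h_{-1}=0,\qquad 0\le t<L. \tag{1}$$

The bias $b$ removes the symmetry $x\mapsto-x$, as in Anonymous (2027). For a ridge $\gamma>0$ the representation is

$$\hat W=\hat M(\hat\Sigma+\gamma I)^{-1},\qquad \hat M=\tfrac1L\sum_{t<L}x_{t+1}h_t^\top,\qquad \hat\Sigma=\tfrac1L\sum_{t<L}h_th_t^\top. \tag{2}$$

The reservoir, $\gamma$ and $L$ are known throughout. In terms of the residuals $r_t=x_{t+1}-\hat Wh_t$, the normal equation reads

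$$\gamma L\,\hat W=\sum_{t<L}r_th_t^\top. \tag{3}$$

Suppose that $x_0,\dots,x_t$ have been recovered. Then $h_t$ and the forecast $\hat Wh_t$ are known, and only $r_t$ is missing from $x_{t+1}$. This residual is one coefficient of the sum (3). The difficulty is that the later vectors in the sum depend on the part of the sequence still to be found.

We call the ridge *strong* if $\gamma\ge n$. The effective number of degrees of freedom, $\operatorname{tr}\hat\Sigma(\hat\Sigma+\gamma I)^{-1}\le n/\gamma$, is then at most one.

## 3 Width and identifiability

The readout has $dn$ entries and the sequence has $dL$. Counting suggests local invertibility at $n=L$, but says nothing about distant sequences with the same readout. One further unit excludes all of them.

**Theorem 1 (Width threshold).** *Fix $d,n,L\ge1$, the start symbol, and $\gamma,\lambda>0$. For Lebesgue-almost every $(W,W_{\rm in},b)$ and almost every $x\in\mathbb R^{dL}$, the following hold.*

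(a) Rank. *The derivative of $x\mapsto\hat W$ has rank $d\min(n,L)$. If $n<L$, the sequences near $x$ that share its readout form a manifold of dimension $d(L-n)$.*

(b) Uniqueness. *If $n>L$, no other sequence in $\mathbb R^{dL}$ has the readout of $x$.*

Proof in Appendix A.

No contraction is assumed. The proof shows that a collision on a set of positive measure must persist to first order when the reservoir is perturbed. The two sequences then share a backpropagated gradient, and the row space of that gradient reveals the inputs one at a time.

**Corollary 2 (The readout is sufficient).** *Let $n>L$ and fix $\gamma,\lambda>0$. For almost every reservoir, any classes whose laws on $\mathbb R^{dL}$ have densities have the same Bayes error from $\hat W$ as from $x$.*

*Proof.* The continuous map $x\mapsto\hat W$ is injective on a Borel set of full measure. By the Lusin–Souslin theorem its inverse there is Borel. Compose any classifier of $x$ with this inverse. □

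The corollary includes martingale differences with densities and arbitrarily small scales. It is consistent with the lower bound of Anonymous (2027), which fixes the width and bounds the complexity of the classifier.

## 4 Decoding cost

Theorem 1 uses exact weights and provides no algorithm. For finite alphabets we obtain both an algorithm and stability.

**Assumption 1 (Gaussian reservoir, finite alphabet).** *The entries of $W$, $W_{\rm in}$ and $b$ are independent centred Gaussians with variances $\rho^2/n$, $1$ and $\beta^2$, where $\rho,\lambda,\beta>0$ are fixed. The sequence takes values in a fixed finite set $\mathcal A\not\ni x_0$, and $\mathcal A_0=\mathcal A\cup\{x_0\}$ lies in the unit ball.*

A *token alphabet* is a subset of $\{\pm e_1,\dots,\pm e_d\}$, with $x_0=0$. One-hot coding is an example. We write $\langle u,v\rangle_n=u^\top v/n$ and $\|u\|_n^2=\langle u,u\rangle_n$.

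To isolate one coefficient of (3), we build a vector that responds only to states whose recent inputs spell a given word. Let $g_i\in\mathbb R^{d+1}$ be row $i$ of $[W_{\rm in},b/\beta]$, and put $\tilde x=(\lambda x,\beta)$, so that a letter $x$ drives unit $i$ by $g_i^\top\tilde x$.

Choose an even $k$ and homogeneous polynomials $Q_y$ of degree $k$ with $Q_y(\tilde x)=\mathbf 1\{x=y\}$ for $x,y\in\mathcal A_0$. They are obtained by interpolating and then homogenizing with the last coordinate. With $\varphi$ the standard Gaussian density on $\mathbb R^{d+1}$, define the polynomials

$$p_y=\varphi^{-1}Q_y(-\nabla)\varphi,\qquad p_y^\circ=\varphi^{-1}(-\beta^{-1}\partial_{d+1})Q_y(-\nabla)\varphi .$$

We identify each with its vector of values at $g_1,\dots,g_n$.

An *address* is a non-empty word whose first letter lies in $\mathcal A_0$ and whose other letters lie in $\mathcal A$. Its *probe* is defined by

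$$\psi(y)=p_y^\circ,\qquad \psi(wy)=p_y\odot W\psi(w), \tag{4}$$

where $\odot$ is the entrywise product. Let $h(v)$ be the state reached from zero by reading the word $v$.

**Lemma 3 (Probes).** *Under Assumption 1 there are constants $B\ge2$ and $C$ with the following property. Let $1\le J\le K\le\sqrt n$ and $\varepsilon=\sqrt{K\log n/n}$. With probability tending to one as $n\to\infty$, uniformly in $J$ and $K$, every address $w$ of length at most $J$ and every word $v$ over $\mathcal A_0$ of length at most $K$ satisfy $\|\psi(w)\|_n\le CB^J$ and*

$$\begin{aligned}|\langle\psi(w),h(v)\rangle_n|&\ge B^{-J}-CB^J\varepsilon&&\text{if $v$ ends in $w$,}\\ |\langle\psi(w),h(v)\rangle_n|&\le CB^J\varepsilon&&\text{otherwise.}\end{aligned} \tag{5}$$

*For token alphabets the polynomials can be chosen so that $B$ depends only on $\rho,\lambda,\beta$.*

Proof in Appendix B.

**The decoder.** Let $\tilde W$ be the released readout. Having recovered $x_0,\dots,x_t$, compute $h_t$. Let $w_t$ consist of the last $\min(J,t+1)$ letters and put $\psi_t=\psi(w_t)$. The next letter is the element of $\mathcal A$ nearest to

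$$\tilde Wh_t+\frac{(\gamma L/n)\,\tilde W\psi_t-c_t}{\langle\psi_t,h_t\rangle_n}. \tag{6}$$

The correction $c_t$ is zero unless stated otherwise. Decoding takes $O(LJn^2)$ arithmetic operations and evaluations of tanh.

At a strong ridge we allow noise in the release. We call it *admissible* if, given the reservoir and the data, the entries of $\tilde W-\hat W$ are independent, centred and sub-Gaussian with parameter

$$\sigma\le\frac{\sigma_\star}{B^{2J}\log L},\qquad \sigma_\star:=\frac{\sqrt n}{\gamma L}. \tag{7}$$

*One-bit rounding at level $\Lambda$* clips each weight to $[-\Lambda,\Lambda]$ and then independently replaces it by $\pm\Lambda$ with the same mean.

**Theorem 4 (Every sequence without long repeats).** *Let Assumption 1 hold, let $J\le L$ and let $n\ge B^{5J}L^4$. With probability tending to one as $L\to\infty$, the reservoir has the following properties for all $x\in\mathcal A^L$ in which no word of length $J$ occurs twice.*

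(a) Any ridge. *For every $\gamma>0$, the decoder applied to $\hat W$ returns $x$.*

(b) One bit per weight. *For every $\gamma\ge n$, it returns $x$ with probability $1-o(1)$ under admissible noise, and in particular after one-bit rounding at level $1/\gamma$.*

Proof in Appendix C.1.

Random sequences have only logarithmic repeats. Suppose that, for a fixed $H>0$,

$$\Pr(x_{t+1}=y\mid x_1,\dots,x_t)\le e^{-H}\quad\text{for all $t\ge0$ and }y\in\mathcal A, \tag{8}$$

and take $J=\lceil3\log L/H\rceil$. Revealing the later of two windows letter by letter shows that they agree with probability at most $e^{-HJ}\le L^{-3}$, even if they overlap. A repeat therefore has probability at most $1/L$, and Theorem 4 applies at polynomial width. This covers the Rademacher moving averages of Anonymous (2027), with $H=\log2$.

For a random sequence, the contributions of the other time steps to (6) largely cancel around their mean. Denote their sum by

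$$X(w)=\sum_{s<L:\ x_0\cdots x_s\text{ does not end in }w}r_s\,\langle\psi(w),h_s\rangle_n. \tag{9}$$

The mean can be estimated from a second sequence, without knowing the law of the source.

**Theorem 5 (Decoding near the threshold).** *Let Assumption 1 hold with $\rho<\frac12$, and let $\gamma\ge n$. Let the source be independent of the reservoir, be $m$-dependent for a fixed $m$, and satisfy (8). Put $J=\lceil3\log L/H\rceil$ and let $n\ge B^{5J}L$. The decoder returns $x$ with probability tending to one as $L\to\infty$ in each of the following cases.*

(a) One reference sequence. *The noise is admissible and $c_t=X'(w_t)$, where $X'$ is (9) computed on an independent sequence of length $L$ from the same source, with its own fitted residuals.*

(b) Martingale differences. *The source satisfies $\mathbb E[x_{t+1}\mid x_1,\dots,x_t]=0$, and $c_t=0$. The noise is admissible, or the release is one-bit rounding at level $\log^2n/(\gamma\sqrt L)$.*

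Proof in Appendix C.2.

The required width is $O(L^{1+15\log B/H})$. For tokens $B$ does not grow with the alphabet, so the exponent tends to one as $H$ grows. Part (b) concerns the blind spot of the population theory: the limit of the readout is zero, while its fluctuation around zero spells out the training sequence.

## 5 Obstructions and a remedy

Two standard arguments show how little room remains in Theorem 5.

**Proposition 6 (Too few bits, too much noise).**

(a) *Under (8), any decoder that receives one bit per weight, together with side information independent of $x$, returns $x$ with probability at most $2^{dn}e^{-HL}$.*

(b) *Let $\|W\|_2\le q<1$ and $\gamma\ge n$. Let the letters lie in the unit ball and satisfy $\|\lambda W_{\rm in}(y-y')\|_n\le D$. Add independent $\mathcal N(0,\sigma^2)$ noise to every weight. The releases of two sequences that differ in one position are then within total variation distance $\big(2+\frac{3D}{1-q}\big)\frac{\sigma_\star}{2\sigma}$.*

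*Proof.* (a) Given the side information and its own randomness, the decoder has at most $2^{dn}$ possible outputs. Each equals $x$ with probability at most $e^{-HL}$.

(b) Write $\Delta$ for the difference between the two sequences and put $\Gamma=D/(1-q)$. Contraction gives $\sum_t\|\Delta h_t\|_2\le\Gamma\sqrt n$. Hence $L\|\Delta\hat M\|_F\le(2+\Gamma)\sqrt n$ and $L\|\Delta\hat\Sigma\|_F\le2\Gamma n$. The second readout satisfies $\|\hat W'\|_2\le\sqrt n/\gamma\le n^{-1/2}$, and

$$\Delta\hat W\,(\hat\Sigma+\gamma I)=\Delta\hat M-\hat W'\Delta\hat\Sigma .$$

Thus $\|\Delta\hat W\|_F\le(2+3\Gamma)\sigma_\star$. By Pinsker's inequality the two Gaussian laws are within $\|\Delta\hat W\|_F/(2\sigma)$. □

As an example, fix $\rho<\frac12$, $\lambda$, $\beta$ and $\eta>0$, and take a strong ridge. Let the letters be independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$, with $d$ a large enough constant. One-bit readouts can then be decoded in polynomial time at $n=L^{1+\eta}$, and by no method at $n=o(L)$. At the former width, Gaussian noise of size $\sigma_\star L^{-\eta}$ leaves the whole sequence recoverable. Noise much larger than $\sigma_\star$ hides each letter even from someone who knows all the others.

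## 6 Related work

Anonymous (2027) is our starting point and treats fixed width as the length grows. Wieck-Sosa & Shalizi (2026) identify a $p$-parameter law from $2p+1$ random features. Both concern the law. Amir et al. (2023) show that sums of analytic neural features are injective on multisets, with about twice as many features as unknowns. Their features have separate parameters, whereas the coordinates of (2) are coupled by both the recurrence and the ridge.

The closest results concern the reconstruction of training data. Balle et al. (2022) use the optimality equations of a convex model to recover one example when all the others are known, and Haim et al. (2022) use stationarity conditions to recover many examples empirically. Loo et al. (2024) prove recovery at infinite width. For random features, Iurada et al. (2025) show that the span of the training features identifies the examples once the number of features is well above the number of scalar unknowns, and they reconstruct from weights by numerical optimization. Our model is different, so these results are not special cases of ours. To our knowledge, neither a threshold sharp to one unit nor a proved polynomial-time decoder was known for a regularized recurrent forecaster.

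Several ideas in the proofs are borrowed. Deducing uniqueness from tangential contact is standard for tensor decompositions (Chiantini & Ottaviani, 2012). Petrov et al. (2024) recover text from the row space of an observed gradient; here no gradient is observed, and it arises only from a hypothetical collision. The use of one reference sample follows tracing attacks (Dwork et al., 2015), and Proposition 6(b) is output perturbation (Chaudhuri et al., 2011). The probes resemble the binding of $n$-grams in hyperdimensional computing (Kanerva, 2009), and their analysis uses Gaussian conditioning (Bolthausen, 2014).

## 7 Limitations

All results use a bias, a known start symbol and no washout. Theorem 1 leaves global uniqueness open at the single width $n=L$. It gives no stability bound and does not cover null families such as orthogonal reservoirs. The decoder is analysed for Gaussian reservoirs and finite alphabets, and its constants are not optimized. For a fixed small alphabet, such as a binary one, we prove polynomial width but do not reach exponent one. We report no experiments.

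## 8 Conclusion

Whether a fitted readout discards anything about a generic sequence is decided by comparing the width with the length. The ridge and the input scale do not move that threshold. In the Gaussian setting, neither strong regularization nor random rounding to one bit prevents efficient recovery at polynomial width. A wide readout that is meant to disclose only the law needs an explicit safeguard, such as the noise of §5.

## References

Anonymous. What does a fitted model represent? Graded orders and sampling cost in echo-state model spaces. Under review, ICLR, 2027.

T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. *IEEE Symposium on Security and Privacy*, 2022.

F. M. Bianchi, S. Scardapane, S. Løkse, R. Jenssen. Reservoir computing approaches for representation and classification of multivariate time series. *IEEE TNNLS*, 32(5), 2021.

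E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 12, 2011.

H. Chen, P. Tiňo, A. Rodan, X. Yao. Learning in the model space for cognitive fault diagnosis. *IEEE TNNLS*, 25(1), 2014.

L. Chiantini, G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, 33(3), 2012.

C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. *NeurIPS*, 2022.

L. Iurada, S. Bombari, T. Tommasi, M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv preprint, 2025.

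H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

P. Kanerva. Hyperdimensional computing. *Cognitive Computation*, 1(2), 2009.

N. Loo, R. Hasani, M. Lechner, A. Amini, D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. *ICLR*, 2024.

I. Petrov, D. Dimitrov, M. Baader, M. Müller, M. Vechev. DAGER: Exact gradient inversion for large language models. *NeurIPS*, 2024.

M. Wieck-Sosa, C. R. Shalizi. Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035, 2026.

## A Proof of Theorem 1

*Idea.* A delay line shows that three rank conditions hold generically. If two sequences collide, the graph of the readout has one tangent space at both. The rank conditions turn this contact into equality of the sequences.

Write $\Theta=[W,\lambda W_{\rm in},b]$ and $z_t=(h_{t-1},x_t,1)$, so that $h_t=\tanh(\Theta z_t)$. The readout is real-analytic on the whole space of pairs $(\Theta,x)$. Let $\mathsf D$ be its derivative in $x$.

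For $U\in\mathbb R^{d\times n}$, add a free vector to the pre-activation at time $t$, and let $\delta_t(U)\in\mathbb R^n$ be the gradient of $\langle U,\hat W\rangle$ in that vector, at zero. It is linear in $U$ and analytic in $(\Theta,x)$. By the chain rule,

$$\nabla_\Theta\langle U,\hat W\rangle=\sum_{t<L}\delta_t(U)\,z_t^\top. \tag{A.1}$$

**Lemma A.1 (Generic ranks).** *For almost every $(\Theta,x)$:*

1. *the states $h_0,\dots,h_{L-1}$ have rank $\min(n,L)$;*
2. *$\mathsf D$ has rank $d\min(n,L)$;*
3. *if $n>L$, there is a $U$ orthogonal to the range of $\mathsf D$ for which $\delta_0(U),\dots,\delta_{L-1}(U)$ are linearly independent.*

*Proof.* An analytic function that is not identically zero vanishes on a null set. Conditions 1 and 2 are the non-vanishing of a minor, so one example suffices for each.

One example also suffices for condition 3, provided that condition 2 holds there. Indeed, if $U_0$ works at the example, set

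$$U=\big[\det(\mathsf D^\top\mathsf D)\,I-\mathsf D\operatorname{adj}(\mathsf D^\top\mathsf D)\,\mathsf D^\top\big]U_0 .$$

This is analytic in $(\Theta,x)$ and always orthogonal to the range of $\mathsf D$. At the example it is a non-zero multiple of $U_0$. The Gram determinant of the $\delta_t(U)$ is therefore analytic and not identically zero.

*Condition 1.* Let $W$ send $e_i$ to $e_{i+1}$ and $e_n$ to zero, and take $W_{\rm in}=0$ and $b=e_1$. Exactly the first $\min(t+1,n)$ coordinates of $h_t$ are non-zero.

*Conditions 2 and 3 for $d=1$.* Give unit $n$ the constant pre-activation $1$. Let the remaining units form a delay line: unit $1$ receives $x_t-x_0$, and unit $i$ receives $h_{t-1,i-1}$ for $1<i<n$. Take $x_t=x_0$ for $t<L$. Every state is then $\eta e_n$ with $\eta=\tanh1$, and

$$r_{L-1}=x_L-\frac{\eta^2}{\eta^2+\gamma}\cdot\frac1L\sum_{t=1}^Lx_t .$$

Choose $x_L$ so that $r_{L-1}\ne0$.

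For $i<n$ we have $h_{t,i}=0$, so differentiating (3) gives

$$\gamma L\,d\hat W_i=\sum_{t<L}r_t\,dh_{t,i}. \tag{A.2}$$

Under a variation of the sequence, $dh_{t,i}=dx_{t-i+1}$ if $t\ge i$, and $dh_{t,i}=0$ otherwise. For $i<\min(n,L)$ the right side of (A.2) thus involves only $dx_1,\dots,dx_{L-i}$, the last with coefficient $r_{L-1}$. Moreover $\partial\hat W_n/\partial x_L=\eta/(L(\eta^2+\gamma))\neq0$. These $\min(n,L)$ rows are independent, which is condition 2.

If $n>L$, unit $L$ belongs to the delay line and $d\hat W_L=0$. Hence $U=e_L^\top$ is orthogonal to the range of $\mathsf D$. Applying (A.2) to variations of the pre-activations gives

$$\gamma L\,\delta_s(U)=\sum_{t=s}^{L-1}r_t\,e_{L-t+s}.$$

The first non-zero coordinate of this vector has index $s+1$, which gives condition 3.

*General $d$.* For the first channel take a scalar example that satisfies all the conditions, as almost every one does. Give the other channels zero input weights and zero values at times $t\ge1$. Then $\mathsf D$ is block diagonal across channels. The first block is the scalar one, and each other block has the rank of the states. This gives condition 2. Placing the scalar $U$ in the first row gives condition 3. □

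**Lemma A.2 (Contact).** *Let $\Psi:\mathbb R^N\to\mathbb R^{N'}$ be $C^1$, with injective derivative almost everywhere. For almost every $p$, each $p'$ with $\Psi(p')=\Psi(p)$ satisfies $\operatorname{range}D\Psi(p')=\operatorname{range}D\Psi(p)$.*

*Proof.* Let $\Omega$ be the open set where the derivative is injective. The area formula states that, for measurable $E$,

$$\int_E\sqrt{\det(D\Psi^\top D\Psi)}=\int\#\big(E\cap\Psi^{-1}(y)\big)\,d\mathcal H^N(y).$$

Hence $\Psi(\Omega^c)$ is $\mathcal H^N$-null, and the preimage of any $\mathcal H^N$-null set is Lebesgue-null.Cover $\Omega$ by countably many open sets that $\Psi$ embeds as $N$-dimensional submanifolds $M_i$. Suppose $M_i$ and $M_j$ have different tangent spaces at a common point $y$. Some $C^1$ function near $y$ then vanishes on $M_j$ and has non-zero differential along $M_i$. Near $y$, the intersection therefore lies in a hypersurface of $M_i$. By a countable subcover, all such points $y$ form an $\mathcal H^N$-null set. Discard the preimages of this set and of $\Psi(\Omega^c)$. □

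*Proof of Theorem 1.* By Fubini's theorem it suffices to treat almost every pair $(\Theta,x)$. Part (a) is condition 2 together with the implicit function theorem.

For part (b), apply Lemma A.2 to $\Psi(\Theta,x)=(\Theta,\hat W)$, whose derivative is injective wherever $\mathsf D$ is. Fix $(\Theta,x)$ satisfying both lemmas, and let $x'$ have the same readout.

Take $U$ from condition 3. The covector $(-\nabla_\Theta\langle U,\hat W\rangle,\,U)$, evaluated at $(\Theta,x)$, annihilates the range of $D\Psi$ there. It therefore annihilates the range at $(\Theta,x')$ too. Testing it on variations of $\Theta$ and using (A.1), we obtain

$$\sum_{t<L}\delta_t(U)\,z_t^\top=\sum_{t<L}\delta'_t(U)\,z_t'^\top. \tag{A.3}$$

Let $\mathcal Z=\operatorname{span}(z_0,\dots,z_{L-1})$, and suppose that $\sum_t\alpha_tz_t$ has the form $(0,v,0)$. The first block and condition 1 force $\alpha_1=\dots=\alpha_{L-1}=0$. The last coordinate then forces $\alpha_0=0$. Thus $\mathcal Z$ has dimension $L$ and contains no non-zero vector of that form.

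By condition 3, the left side of (A.3) has row space $\mathcal Z$. The row space of the right side lies in the span of the $L$ vectors $z'_t$. Comparing dimensions shows that every $z'_t$ belongs to $\mathcal Z$.

If the sequences first differed at a time $t<L$, then $z'_t-z_t=(0,x'_t-x_t,0)$ would be a forbidden element of $\mathcal Z$. So they agree before time $L$ and have the same states. Equality of the readouts now gives $(x'_L-x_L)h_{L-1}^\top=0$, and hence $x'=x$. □

## B Proof of Lemma 3

*Idea.* Gaussian integration by parts makes each factor $p_y$ test one input letter and each factor $W$ step back once in time. The states and the probes depend on $W$, but for a given pair of words they use it on only $2K$ directions. A law of large numbers that is uniform over those directions handles the dependence.

Constants $C$ may depend on the data of Assumption 1, and $n$ is large. Let $Z$ be standard normal, and write $f_\tau(z)=\mathbb Ef(z+\sqrt\tau Z)$.

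**The multiplier.** Put $\mu(v)=\mathbb E\tanh^{(k+1)}(\sqrt vZ)$. For a homogeneous polynomial $Q$ of degree $j$, we have $Q(\nabla_g)f(g^\top\tilde x)=Q(\tilde x)f^{(j)}(g^\top\tilde x)$. Integration by parts therefore gives, for $x,y\in\mathcal A_0$,

$$\mathbb E\big[p_y(g)(\tanh')_\tau(g^\top\tilde x)\big]=\mathbb E\big[p_y^\circ(g)\tanh_\tau(g^\top\tilde x)\big]=\mathbf 1\{x=y\}\,\mu(\tau+|\tilde x|^2). \tag{B.1}$$

The Fourier transform of $\tanh'$ is $\pi\omega/\sinh(\pi\omega/2)>0$. Since $k$ is even,

$$\mu(v)=(-1)^{k/2}\int_{\mathbb R}\frac{\omega^{k+1}e^{-v\omega^2/2}}{2\sinh(\pi\omega/2)}\,d\omega\neq0 .$$

Let $0<\mu_-\le\mu_+$ be the extremes of $|\mu|$ on $[\beta^2,\rho^2+\lambda^2+\beta^2]$, and set

$$B_0=\max\Big\{1,\ 5\rho\max_{y\in\mathcal A}\|p_y\|_{L^2(\varphi)},\ \rho^2\mu_+,\ \frac1{\mu_-},\ \frac1{\rho^2\mu_-}\Big\},\qquad B=2B_0 .$$

For tokens take $k=2$ and, for $(z,z')\in\mathbb R^d\times\mathbb R$,

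$$Q_y=\frac{y^\top z}{2\lambda}\Big(\frac{y^\top z}{\lambda}+\frac{z'}{\beta}\Big)\quad(y\in\mathcal A),\qquad Q_0=\frac{z'^2}{\beta^2}-\frac{|z|^2}{\lambda^2}.$$

The norms in $B_0$ then depend only on $\lambda$ and $\beta$, so $B$ does not depend on the alphabet.

**The input weights.** With probability tending to one, each of the finitely many polynomials $p\in\{p_y,p_y^\circ\}$ satisfies $\|p\|_n\le2\|p\|_{L^2(\varphi)}$ and $\max_i|p(g_i)|\le n^{1/8}$. With probability tending to one we also have

$$\sup_{0\le\tau\le\rho^2}\Big|\frac1n\sum_ip(g_i)f_\tau(g_i^\top\tilde x)-\mathbb E\,p(g)f_\tau(g^\top\tilde x)\Big|\le\sqrt{\frac{\log n}n} \tag{B.2}$$

for $f\in\{\tanh,\tanh'\}$ and $x\in\mathcal A_0$. To see this, bound the supremum by the absolute value at $\tau=0$ plus the integral of the absolute derivative. As $\partial_\tau f_\tau=\frac12(f'')_\tau$ is bounded, both terms have expectation $O(n^{-1/2})$, and Markov's inequality applies. From now on we condition on such $g_i$.

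**Conditioning on the recurrent weights.** Fix a word of length $K$ and an address of length $J$. Computing the states and probes of all their prefixes applies $W$ to at most $2K$ vectors. Each is determined by the earlier products.

Orthonormalize these vectors in order, adding an arbitrary new direction whenever needed, to obtain $O=[o_1,\dots,o_{2K}]$. Each $o_j$ is determined by $Wo_1,\dots,Wo_{j-1}$ and is orthogonal to the earlier directions. By Gaussian rotation invariance and induction, $\Xi=(\sqrt n/\rho)WO$ has independent standard normal entries. Every queried vector $u$ satisfies

$$Wu=\Xi\,a(u),\qquad a(u)=\rho\,O^\top u/\sqrt n,\qquad a(u)^\top a(u')=\rho^2\langle u,u'\rangle_n. \tag{B.3}$$

**A uniform law.** Let $T(c,x)\in\mathbb R^n$ have entries $\tanh((\Xi c)_i+g_i^\top\tilde x)$. We claim that, with probability at least $1-Cn^{-2K}$, all $x,y\in\mathcal A_0$, $|a|\le1$ and $|c|\le\rho$ satisfy

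$$\begin{aligned}\langle p_y\odot\Xi a,\,T(c,x)\rangle_n&=a^\top c\;\mathbf 1\{x=y\}\,\mu(|c|^2+|\tilde x|^2)+O(\varepsilon),\\ \langle p_y^\circ,\,T(c,x)\rangle_n&=\mathbf 1\{x=y\}\,\mu(|c|^2+|\tilde x|^2)+O(\varepsilon),\\ \|p_y\odot\Xi a\|_n&\le5\|p_y\|_{L^2(\varphi)}.\end{aligned} \tag{B.4}$$

Fix $a$ and $c$. The first two left sides are averages of independent terms with sub-Gaussian norms at most $C|p(g_i)|$. Their means equal the stated main terms up to $O(\varepsilon)$, by Gaussian integration by parts in $\Xi$, (B.2) and (B.1). A deviation of $C_1\varepsilon$ has probability at most $2\exp(-C_1^2K\log n/C)$. For large $C_1$ this permits a union bound over a $1/n$-net of pairs $(a,c)$, which has at most $(Cn)^{4K}$ points.

Except with probability $e^{-n/2}$ we have $\|\Xi\|_2\le3\sqrt n$. The averages and the main terms are then $Cn^{1/8}$-Lipschitz in $(a,c)$, so the estimates extend off the net.

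For the third line, $\|p_y\odot\Xi a\|_n$ has mean at most $2\|p_y\|_{L^2(\varphi)}$ and is an $n^{-3/8}$-Lipschitz function of $\Xi a$. By Gaussian concentration it exceeds $\frac52\|p_y\|_{L^2(\varphi)}$ with probability at most $\exp(-n^{3/4}/C)$. A $\frac12$-net of the sphere has at most $5^{2K}$ points and loses a factor of two. Since $K\le\sqrt n$, the claim follows.

There are at most $|\mathcal A_0|^{2K}$ choices of word and address. Hence (B.4) holds for all of them with probability $1-o(1)$.

**The recursion.** By (4), (B.3) and (B.4), $\|\psi(w)\|_n\le CB_0^{|w|}$. Put $I(w,v)=\langle\psi(w),h(v)\rangle_n$, which vanishes when $v$ is empty. The same relations give

$$\begin{aligned}I(y,vx)&=\mathbf 1\{x=y\}\,\mu_*+O(\varepsilon),\\ I(wy,vx)&=\mathbf 1\{x=y\}\,\rho^2\mu_*\,I(w,v)+O(B_0^{|w|}\varepsilon),\end{aligned}$$

where $\mu_*=\mu(\rho^2\|h(v)\|_n^2+|\tilde x|^2)$ has modulus in $[\mu_-,\mu_+]$.

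Unroll this recursion for an address of length $j\le J$. The errors add up to at most $CjB_0^j\varepsilon\le CB^J\varepsilon$. The main term vanishes unless the word ends in the address. When it does, the main term has modulus at least $\mu_-(\rho^2\mu_-)^{j-1}\ge B^{-J}$. □

## C Proofs for the decoder

*Idea.* Without repeats, each address matches exactly one time step, whose residual the probe extracts from (3). It remains to bound the other terms and the noise.

Let $h_t$ and $\psi_t$ be computed along the true sequence, and suppose no word of length $J$ repeats. Since $x_0$ occurs only once, $x_0\cdots x_s$ ends in $w_t$ if and only if $s=t$. By (3) and (9), the vector (6) equals

$$x_{t+1}+\frac{X(w_t)-c_t}{\langle\psi_t,h_t\rangle_n}+(\tilde W-\hat W)u_t,\qquad u_t=h_t+\frac{\gamma L\,\psi_t}{n\langle\psi_t,h_t\rangle_n}. \tag{C.1}$$

If both error terms are $o(1)$ uniformly in $t$, rounding to $\mathcal A$ is correct at every step, by induction on $t$.

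The noise is treated in the same way in both theorems. Suppose $|\langle\psi_t,h_t\rangle_n|\ge\frac12B^{-J}$, $\|\psi_t\|_n\le CB^J$ and $\gamma\ge n$. Then $\|u_t\|_2\le CB^{2J}/\sigma_\star$. Under (7), each coordinate of $(\tilde W-\hat W)u_t$ is sub-Gaussian with parameter $C/\log L$. The maximum over the $dL$ coordinates therefore tends to zero in probability.

### C.1 Proof of Theorem 4

Apply Lemma 3 with $K=L$. The width assumption gives $B^{4J}L^3\le n^{4/5}$, so

$$LB^{2J}\varepsilon\le\big(n^{-1/5}\log n\big)^{1/2}\to0 .$$

In particular $|\langle\psi_t,h_t\rangle_n|\ge\frac12B^{-J}$.

The ridge objective at $\hat W$ is at most its value at zero. Hence $\sum_s|r_s|^2\le L$ and $\sum_s|r_s|\le L$, for every $\gamma$. By (5), the first error in (C.1) is at most $CLB^{2J}\varepsilon=o(1)$. This proves part (a), and part (b) for admissible noise.

By (3), every weight has modulus at most $1/\gamma$. Rounding at that level does not clip, and by Hoeffding's lemma its error is sub-Gaussian with parameter $1/\gamma$. This is admissible because $LB^{2J}\log L\le\sqrt n$. □

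### C.2 Proof of Theorem 5

Constants may now also depend on $m$ and $H$. Since $B^J$ is at least a fixed positive power of $L$, the assumption $n\ge B^{5J}L$ gives

$$B^{4J}L\le n^{1-\kappa}\quad\text{for a fixed }\kappa>0. \tag{C.2}$$

Fix $q\in(2\rho,1)$. Take $K=\lceil C_0\log n\rceil$, with $C_0$ so large that $q^K\le n^{-2}$ and $K\ge J$. With probability $1-o(1)$ we have $\|W\|_2\le q$ and the conclusion of Lemma 3. Condition on such a reservoir.

**Truncation.** Restarting the state from zero before its last $K$ inputs changes it by at most $n^{-2}$ in $\|\cdot\|_n$. So (5) holds for all the true states, with $\varepsilon=C\log n/\sqrt n$. By (C.2), $|\langle\psi_t,h_t\rangle_n|\ge\frac12B^{-J}$.

**Concentration.** Let each $Y_s$ be a function of $x_{s-K+1},\dots,x_{s+1}$ with $|Y_s|\le1$. Within each residue class of $s$ modulo $K+m+1$ these variables are independent. Applying Hoeffding's inequality in each class and adding gives, for every fixed $A$,

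$$\Big|\sum_{s<L}(Y_s-\mathbb EY_s)\Big|\le C_A\sqrt L\log n\quad\text{with probability at least }1-n^{-A}. \tag{C.3}$$

**The readout.** Put $\bar W=\mathbb E\hat M(\mathbb E\hat\Sigma+\gamma I)^{-1}$ and $\bar r_s=x_{s+1}-\bar Wh_s$. Then $\|\bar W\|_2\le n^{-1/2}$ and $|\bar r_s|\le2$. The two normal equations give

$$L(\hat W-\bar W)(\hat\Sigma+\gamma I)=S:=\sum_{s<L}\big(\bar r_sh_s^\top-\mathbb E\,\bar r_sh_s^\top\big).$$

Truncating the states changes each entry of $S$ by at most $CLn^{-3/2}\le C$. By (C.3), with probability $1-o(1)$ all $dn$ entries are at most $C\sqrt L\log n$ in modulus. Since $\gamma\ge n$,

$$\max_s|(\hat W-\bar W)h_s|\le\frac{\|S\|_F\sqrt n}{\gamma L}\le\frac{C\log n}{\sqrt L}. \tag{C.4}$$

**The other time steps.** For an address $w$ of length at most $J$, let $\zeta_s(w)$ equal $\langle\psi(w),h_s\rangle_n$ if $x_0\cdots x_s$ does not end in $w$, and zero otherwise. Then $|\zeta_s(w)|\le CB^J\log n/\sqrt n$, and

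$$X(w)=\sum_s\bar r_s\zeta_s(w)-\sum_s(\hat W-\bar W)h_s\,\zeta_s(w).$$

Truncation changes the first sum by at most $CLB^Jn^{-2}$. Apply (C.3) to the truncated sum, with a union bound over the at most $|\mathcal A_0|^{J+1}\le n^C$ addresses. Apply (C.4) to the second sum. With $\bar X(w)=\sum_s\mathbb E\,\bar r_s\zeta_s(w)$, this gives, with probability $1-o(1)$,

$$\max_w|X(w)-\bar X(w)|\le CB^J\sqrt{L/n}\,\log^2n=o(B^{-J}), \tag{C.5}$$

where the last step uses (C.2). The bound is uniform in $w$, so it applies to the random addresses $w_t$. By (8), the sequence has no repeat of length $J$ with probability $1-o(1)$.

(a) The reference sequence satisfies (C.5) with the same $\bar X$. Hence $X(w_t)-X'(w_t)=o(B^{-J})$, and the first error in (C.1) is $o(1)$.

(b) Both $h_s$ and $\zeta_s(w)$ are functions of $x_0,\dots,x_s$. For martingale differences it follows that $\bar W=0$ and $\bar X=0$, so no correction is needed.

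For the one-bit release, note that

$$\gamma L\hat W=S-\sum_s(\hat Wh_s)h_s^\top .$$

By the bound on $S$ and (C.4), every weight has modulus at most $C\log n/(\gamma\sqrt L)$. Rounding at $\Lambda=\log^2n/(\gamma\sqrt L)$ therefore does not clip. It is admissible because, by (C.2),

$$\frac{\Lambda B^{2J}\log L}{\sigma_\star}=B^{2J}\sqrt{L/n}\,\log^2n\,\log L\to0 .\qquad\square$$
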